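\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheoremstyle{named}{}{}{\itshape}{}{\bfseries}{.}{.5em}{\thmnote{#3}}
\theoremstyle{named}
\newtheorem*{restated}{Theorem}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{A One-Round Analysis of Combinatorial Bandits\\ under Strategic Manipulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sellers and workers on online platforms can inflate the feedback from which a platform learns. Dong, Li, Li and Wang model this as a combinatorial bandit with $m$ arms, each with a manipulation budget of at most $B_{\max}$, and show that their algorithm SCUCB has regret $O(m\log T+mB_{\max})$ over $T$ rounds. We give a short, self-contained proof of their theorem that examines the algorithm's decision in a single extremal round. It needs no auxiliary counters, no preset sampling threshold and no count of oracle failures. It also halves the coefficient of $B_{\max}$, allows manipulations of either sign and gives a gap-free bound. Two-armed examples show that three conventions implicit in the original proof, including its normalization of the noise, cannot be dropped.
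\end{abstract}

\section{Introduction}

Recommendation, crowdsourcing and viral marketing all require a learner to choose a group of options repeatedly while discovering how good each option is. Combinatorial multi-armed bandits (CMAB) describe such tasks. The standard algorithm, CUCB, forms an optimistic estimate for every arm and lets an offline approximation oracle choose the group \cite{CWY,CWYW}.

When the arms benefit from being chosen, their reports may be inflated. Dong, Li, Li and Wang \cite{DLLW} give each arm a budget for such inflation and enlarge the CUCB index to account for it. Their main result \cite[Theorem 4]{DLLW} is an explicit regret bound, logarithmic in the horizon and linear in the largest budget. Its proof derives a tail bound for the manipulated averages, maintains a second counter for every arm, and obtains a time-dependent sampling threshold from a quadratic equation. It then splits the rounds at that threshold and by the outcome of the oracle. The second split produces a term linear in $T$, which is cancelled at the end.

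In this paper we prove the same theorem, with smaller constants, without these steps. Consider the rounds in which a suboptimal subset is played although the oracle succeeds and the unmanipulated samples are typical. Among them, take the one whose least-sampled played arm has the most samples, say $k$. There are at most $mk$ such rounds, and optimism in the chosen round alone bounds $k$. The manipulations enter through one deterministic inequality, and the oracle's failures are removed by one inequality in expectation.

\subsection{Motivating Example}

Suppose that a platform hires one worker per task. To bound how often an unreliable worker is hired, it suffices to look at the last such hire. The worker still looked best at that moment, so the sampling error and the inflation, averaged over all earlier hires, still covered the gap in quality. When the platform hires teams, the last poor team says little, because it may contain a worker who has hardly been tried. The right team to inspect is the poor team whose least experienced member had the most experience.

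\section{Related Work}

Our ingredients are classical. Optimism combined with a union bound over sample sizes comes from Auer, Cesa-Bianchi and Fischer \cite{ACF}. Inspecting the last pull of an arm is a textbook device for ordinary bandits \cite[Chapter 1]{Sli}, and our extremal round is its counterpart for subsets. Krishnamurthy \cite{Kri} gives short threshold-based proofs for several optimistic algorithms that play one arm at a time.

\paragraph{Combinatorial bandits}
The axioms, the oracle model and the optimism chain \eqref{chain} below are due to Chen, Wang and Yuan \cite{CWY}, whose counter argument is followed in \cite{DLLW}. The closest streamlined analyses, both without manipulations, are those of Kveton et al.\ \cite{KWAS} and Wang and Chen \cite{WC}. They already count rounds by the growth of the pull counts. They fix sampling thresholds, distribute each round's regret among under-sampled arms and sum these charges, which gives finer bounds for linear or $\ell_1$-Lipschitz rewards. The theorem considered here needs no such charging. Our gap-free corollary sorts the rounds by their cost, as Russo and Van Roy \cite{RVR} do with confidence widths.

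\paragraph{Adversarial corruptions}
Lykouris, Mirrokni and Paes Leme \cite{LMP} handle a known corruption budget by adding the budget, divided by the number of pulls, to the confidence radius. We use their separation of an observed average into a stochastic part and a bounded bias. Xu and Li \cite{XL} study corrupted combinatorial bandits with different algorithms.

\paragraph{Strategic manipulations}
Feng, Parkes and Xu \cite{FPX} introduce budgeted strategic arms and analyze UCB, $\eps$-greedy and Thompson sampling. The combinatorial model and the algorithm below are those of \cite{DLLW}. Our contribution is the shorter analysis.

\section{Problem Formulation}\label{sec:model}

There are $m$ arms and a family $\mathcal S$ of nonempty subsets that covers $[m]$. The successive pulls of arm $i$ generate i.i.d.\ rewards $X_{i,1},X_{i,2},\dots$ with mean $\mu_i$. Indexing rewards by pulls instead of rounds does not change the law of the process \cite[Section 4.6]{LS}. Write $\bm\mu=(\mu_1,\dots,\mu_m)$ and $\hat\mu_{i,s}=\frac1s\sum_{j=1}^sX_{i,j}$.

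In round $t$ the learner plays $S_t\in\mathcal S$, and each $i\in S_t$ reports its reward plus a manipulation $z_{i,t}$. Let $K_{i,t}$ be the number of pulls of arm $i$ in the first $t$ rounds, and let $\rho_{i,t}$ be the sum of its manipulations in those pulls. We require only that
\[
|\rho_{i,t}|\le B_{\max}\qquad\text{for all $i$ and $t$.}
\]
This includes every strategy allowed in \cite{DLLW}, where manipulations are nonnegative and total at most $B_{\max}$ per arm. It also allows collusion and manipulation by optimal arms.

Under a mean vector $\bm\nu$, a subset $S$ has expected reward $r_{\bm\nu}(S)$, and $\OPT_{\bm\nu}=\max_{S\in\mathcal S}r_{\bm\nu}(S)$. Two axioms are imposed for every $S$.
\begin{itemize}
\item \textbf{Monotonicity.} If $\bm\nu\le\bm\nu'$ coordinatewise, then $r_{\bm\nu}(S)\le r_{\bm\nu'}(S)$.
\item \textbf{Bounded smoothness.} If $\|\bm\nu-\bm\nu'\|_\infty\le w$, then $|r_{\bm\nu}(S)-r_{\bm\nu'}(S)|\le f(w)$, where $f$ is a fixed strictly increasing function.
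\end{itemize}
The proof in \cite{DLLW} also uses three conventions of the CMAB framework \cite{CWYW}, which we make explicit. Section~\ref{sec:lower} shows that the theorem is false without any one of them.
\begin{itemize}
\item \textbf{Noise scale.} For all $i$, $s\ge1$ and $x>0$,
\begin{equation}\label{tail}
\PP(|\hat\mu_{i,s}-\mu_i|>x)\le2e^{-2sx^2}.
\end{equation}
The rewards are called ``$1$-sub-Gaussian'' in \cite{DLLW}, and \eqref{tail} is the inequality applied to them in the proof of Lemma 3 there. It holds for rewards in an interval of length one \cite{Hoe}. More generally, it follows from $\EE e^{\lambda(X_{i,1}-\mu_i)}\le e^{\lambda^2/8}$ by Markov's inequality with $\lambda=\pm4x$. Other scales are treated after Theorem~\ref{main}.
\item \textbf{Locality.} The value $r_{\bm\nu}(S)$ depends only on $(\nu_i)_{i\in S}$. Smoothness therefore applies whenever $|\nu_i-\nu_i'|\le w$ for $i\in S$.
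\item \textbf{Nonnegativity.} We have $r_{\bm\mu}(S)\ge0$ for all $S$. In \cite{DLLW} this is used in the form $\Delta_{\max}\le\alpha\OPT_{\bm\mu}$, in the notation introduced below.
\end{itemize}

\begin{definition}[Approximation oracle]
For $\alpha,\beta\in[0,1]$, an $(\alpha,\beta)$-approximation oracle maps $\bm\nu$ to a random $S\in\mathcal S$. A call \emph{succeeds} if $r_{\bm\nu}(S)\ge\alpha\OPT_{\bm\nu}$, and every call succeeds with probability at least $\beta$.
\end{definition}

\begin{definition}[Regret]
The regret over $T$ rounds is
\[
\Reg(T)=T\alpha\beta\,\OPT_{\bm\mu}-\EE\sum_{t=1}^Tr_{\bm\mu}(S_t).
\]
\end{definition}

\section{Strategic Combinatorial UCB}

Algorithm~\ref{alg} recalls SCUCB. Here $\widetilde\mu_{i,t}=\hat\mu_{i,K_{i,t}}+\rho_{i,t}/K_{i,t}$ is the average of the reports received from arm $i$ in the first $t$ rounds.

\begin{algorithm}[htb]
\DontPrintSemicolon
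\For{$t=1,\dots,m$}{Play any $S_t\in\mathcal S$ that contains arm $t$\;}
\For{$t=m+1,\dots,T$}{
Set $\bar\mu_{i,t}=\widetilde\mu_{i,t-1}+\sqrt{\frac{3\log t}{2K_{i,t-1}}}+\frac{B_{\max}}{K_{i,t-1}}$ for every $i\in[m]$\;
Play the subset $S_t$ that the oracle returns on $\bar{\bm\mu}_t=(\bar\mu_{1,t},\dots,\bar\mu_{m,t})$\;}
\caption{SCUCB \cite{DLLW}}\label{alg}
\end{algorithm}

The \emph{gap} of $S$ is $\Delta(S)=\alpha\OPT_{\bm\mu}-r_{\bm\mu}(S)$, and $S$ is \emph{suboptimal} if its gap is positive. Let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest positive gaps. As the statement in \cite{DLLW} presupposes, these exist and $\eps=f^{-1}(\Delta_{\min})$ is a positive number.

The only tail bound we need is the usual one for the true rewards. It involves neither the algorithm nor the arms' strategies.

\begin{lemma}\label{typical}
Let $E_t$ be the event that $|\hat\mu_{i,s}-\mu_i|\le\sqrt{3\log t/(2s)}$ for all $i\in[m]$ and $1\le s<t$. Then $\sum_{t>m}\PP(\lnot E_t)\le2$.
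\end{lemma}

\begin{theorem}\label{main}
For any strategies of the arms, SCUCB with an $(\alpha,\beta)$-approximation oracle satisfies
\[
\Reg(T)\le m\,\Delta_{\max}\left(\frac{4B_{\max}f^{-1}(\Delta_{\min})+6\log T}{\bigl(f^{-1}(\Delta_{\min})\bigr)^2}+\frac2m+1\right).
\]
\end{theorem}

Theorem 4 of \cite{DLLW} is this bound with $8$ in place of $4$ and $\pi^2/3$ in place of $2/m$, so it follows at once.

\begin{proof}[Proof sketch]
Let $W$ consist of the rounds after initialization in which $E_t$ holds, the oracle succeeds and $S_t$ is suboptimal. Choose $t\in W$ to maximize $k=\min_{i\in S_t}K_{i,t-1}$. Then $|W|\le mk$. Optimism in round $t$ gives $\eps\le\sqrt{6\log T/k}+2B_{\max}/k$, which bounds $k$. The factor $\beta$ in the regret lets us discard the rounds in which the oracle fails, and at most $m+2$ other rounds have a positive gap in expectation. Appendix~\ref{app:main} gives the complete proof.
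\end{proof}

For another noise scale, suppose that the right side of \eqref{tail} is $2e^{-sx^2/(2\sigma^2)}$. Multiply the logarithms in the index, in $E_t$ and in Theorem~\ref{main} by $4\sigma^2$. The same proof then applies line by line.

Since no threshold is fixed in advance, the extremal round can be chosen within any subset of $W$. This removes the dependence on $\Delta_{\min}$. Gap-free bounds without manipulations appear in \cite{CWYW}.

\begin{corollary}\label{free}
In the setting of Theorem~\ref{main},
\[
\Reg(T)\le(m+2)\Delta_{\max}+\sum_{n=1}^Tf\left(\sqrt{\frac{6m\log T}{n}}+\frac{2mB_{\max}}{n}\right).
\]
\end{corollary}

For $f(x)=Lx$, the sum is at most $2L\sqrt{6mT\log T}+2LmB_{\max}(1+\log T)$.

\section{Lower Bounds without the Conventions}\label{sec:lower}

We now check that the conventions of Section~\ref{sec:model} are required by the theorem itself, whichever proof is used. In particular, ``$1$-sub-Gaussian'' cannot be read as variance proxy one unless the index is rescaled as above. This is an instance of the known fact that too small an exploration constant causes polynomial regret \cite{AMS}. Nothing in this section is used to prove Theorem~\ref{main}.

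\begin{theorem}\label{lower}
Each of the following changes admits a two-armed instance with $B_{\max}=0$ that meets all the other assumptions and on which SCUCB has regret at least $T^{1/4-o(1)}$: (a) allowing Gaussian rewards of variance one; (b) dropping locality; (c) dropping nonnegativity.
\end{theorem}

\section{Conclusion}

The regret bound for SCUCB follows from the standard tail bound for the true rewards and from the algorithm's decision in one round. The argument gives a smaller budget term than the original proof, covers signed and coordinated manipulations, and yields a gap-free bound by the same steps.

\begin{thebibliography}{99}
\bibitem{AMS} J.-Y. Audibert, R. Munos and C. Szepesv\'ari. Exploration--exploitation tradeoff using variance estimates in multi-armed bandits. \emph{Theoretical Computer Science} 410, 2009.
\bibitem{ACF} P. Auer, N. Cesa-Bianchi and P. Fischer. Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning} 47, 2002.
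\bibitem{CWY} W. Chen, Y. Wang and Y. Yuan. Combinatorial multi-armed bandit: General framework, results and applications. \emph{ICML}, 2013.
\bibitem{CWYW} W. Chen, Y. Wang, Y. Yuan and Q. Wang. Combinatorial multi-armed bandit and its extension to probabilistically triggered arms. \emph{JMLR} 17, 2016. arXiv:1407.8339.
\bibitem{DLLW} J. Dong, K. Li, S. Li and B. Wang. Combinatorial bandits under strategic manipulations. \emph{WSDM}, 2022. arXiv:2102.12722.
\bibitem{FPX} Z. Feng, D. C. Parkes and H. Xu. The intrinsic robustness of stochastic bandits to strategic manipulation. \emph{ICML}, 2020. arXiv:1906.01528.
\bibitem{Hoe} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 1963.
\bibitem{Kri} V. Krishnamurthy. Why most optimism bandit algorithms have the same regret analysis: A simple unifying theorem. arXiv:2512.18409, 2025.
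\bibitem{KWAS} B. Kveton, Z. Wen, A. Ashkan and C. Szepesv\'ari. Tight regret bounds for stochastic combinatorial semi-bandits. \emph{AISTATS}, 2015. arXiv:1410.0949.
\bibitem{LS} T. Lattimore and C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{LMP} T. Lykouris, V. Mirrokni and R. Paes Leme. Stochastic bandits robust to adversarial corruptions. \emph{STOC}, 2018. arXiv:1803.09353.
\bibitem{RVR} D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. \emph{NIPS}, 2013.
\bibitem{Sli} A. Slivkins. Introduction to multi-armed bandits. \emph{Foundations and Trends in Machine Learning} 12, 2019.
\bibitem{WC} Q. Wang and W. Chen. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. \emph{NIPS}, 2017. arXiv:1703.01610.
\bibitem{XL} H. Xu and J. Li. Simple combinatorial algorithms for combinatorial bandits: Corruptions and approximations. arXiv:2106.06712, 2021.
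\end{thebibliography}

\appendix

\section{Regret analysis of SCUCB}\label{app:main}

\begin{restated}[Lemma \ref{typical} (Re-statement)]
$\sum_{t>m}\PP(\lnot E_t)\le2$.
\end{restated}

\begin{proof}
By \eqref{tail}, each of the fewer than $mt$ inequalities defining $E_t$ fails with probability at most $2t^{-3}$. The sum is therefore at most $2m\sum_{t>m}t^{-2}\le2m\int_m^\infty x^{-2}\,dx=2$.
\end{proof}

\begin{restated}[Theorem \ref{main} (Re-statement)]
With $\eps=f^{-1}(\Delta_{\min})$,
\[
\Reg(T)\le\Delta_{\max}\left(m+2+m\,\frac{4B_{\max}\eps+6\log T}{\eps^2}\right).
\]
\end{restated}

\begin{proof}
Let $A_t$ be the event that the oracle succeeds in round $t$, taken to be the sure event for $t\le m$. Let $W$ be the set of rounds $m<t\le T$ in which $A_t$ and $E_t$ hold and $\Delta(S_t)>0$. Since $\PP(A_t)\ge\beta$ and $r_{\bm\mu}\ge0$,
\begin{equation}\label{reduce}
\Reg(T)\le\EE\sum_{t=1}^T\mathbb I\{A_t\}\bigl(\alpha\OPT_{\bm\mu}-r_{\bm\mu}(S_t)\bigr)\le\Delta_{\max}\bigl(m+2+\EE|W|\bigr).
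\end{equation}
The second inequality uses Lemma~\ref{typical}: a positive summand requires $t\le m$, or $\lnot E_t$, or $t\in W$.

Fix an outcome with $W\ne\emptyset$, and choose $t\in W$ to maximize $k=\min_{i\in S_t}K_{i,t-1}$. Every round of $W$ pulls some arm whose current count lies in $\{1,\dots,k\}$, and an arm is pulled at most once at each value of its count. Hence $|W|\le mk$.

It remains to bound $k$. For any arm $i$, put $s=K_{i,t-1}$, so that $1\le s<t$. By $E_t$ and the budget constraint,
\[
\bar\mu_{i,t}-\mu_i=\left(\hat\mu_{i,s}-\mu_i+\sqrt{\frac{3\log t}{2s}}\right)+\frac{\rho_{i,t-1}+B_{\max}}{s}
\in\left[0,\ \sqrt{\frac{6\log T}{s}}+\frac{2B_{\max}}{s}\right].
\]
Thus $\bar{\bm\mu}_t\ge\bm\mu$, and on $S_t$ the two vectors differ by at most $w=\sqrt{6\log T/k}+2B_{\max}/k$. Monotonicity, the event $A_t$ and smoothness give, in that order,
\begin{equation}\label{chain}
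\alpha\OPT_{\bm\mu}\le\alpha\OPT_{\bar{\bm\mu}_t}\le r_{\bar{\bm\mu}_t}(S_t)\le r_{\bm\mu}(S_t)+f(w).
\end{equation}
So $f(\eps)=\Delta_{\min}\le\Delta(S_t)\le f(w)$. As $f$ is strictly increasing and $\sqrt y\le\eps/2+y/(2\eps)$ for $y\ge0$,
\[
\eps\le w\le\frac\eps2+\frac{3\log T}{k\eps}+\frac{2B_{\max}}{k},
\qquad\text{whence}\qquad
k\le\frac{4B_{\max}\eps+6\log T}{\eps^2}.
\]
Substituting the resulting bound on $|W|$ into \eqref{reduce} proves the theorem.
\end{proof}

\begin{restated}[Corollary \ref{free} (Re-statement)]
With $w_n=\sqrt{6m\log T/n}+2mB_{\max}/n$, we have $\Reg(T)\le(m+2)\Delta_{\max}+\sum_{n=1}^Tf(w_n)$.
\end{restated}

\begin{proof}
For $n\le|W|$, choose the extremal round among the $n$ rounds of $W$ with the largest gaps. The same count gives $k\ge n/m$, so by \eqref{chain} its gap is at most $f(w_n)$. The $n$th largest gap in $W$ is therefore at most $f(w_n)$. Use these bounds in place of $\Delta_{\max}$ for the rounds of $W$ in \eqref{reduce}.
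\end{proof}

\section{Lower bounds without the conventions}

\begin{restated}[Theorem \ref{lower} (Re-statement)]
With two arms and $B_{\max}=0$, SCUCB can have regret at least $T^{1/4-o(1)}$ if we (a) allow Gaussian rewards of variance one, (b) drop locality, or (c) drop nonnegativity.
\end{restated}

\begin{proof}
Take $\alpha=1$, $f(x)=x$ and $T\ge3$, and initialize with $\{1\}$ and then $\{2\}$. Any other feasible subset has constant reward $0$ and will never be played. Unless stated otherwise, both arms always generate $0$ and the oracle is exact, with $\beta=1$.

(a) Let $r_{\bm\nu}(\{i\})=\nu_i$, and give arm $1$ the distribution $N(1,1)$. Put $a=\sqrt{(3/2)\log T}$. If $X_{1,1}<-a$, the index of arm $1$ stays negative through round $T$ while that of arm $2$ stays positive, so arm $1$ is never pulled again. Integrating the Gaussian density over $(-a-1,-a)$ gives
\[
\Reg(T)\ge(T-1)\,\PP(X_{1,1}<-a)\ge\frac{T-1}{\sqrt{2\pi}}\,e^{-(a+2)^2/2}=T^{1/4-o(1)}.
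\]

(b) Let $r_{\bm\nu}(\{1\})=\nu_2$ and $r_{\bm\nu}(\{2\})=1$. While arm $2$ has only one pull, its index in round $t\ge3$ is $\sqrt{(3/2)\log t}>1$, so the oracle returns $\{1\}$. Arm $2$ is therefore never pulled again, and the regret is $T-1$.

(c) Let $r_{\bm\nu}(\{1\})=1$ and $r_{\bm\nu}(\{2\})=-1$. Returning a uniformly random singleton is a $(1,\frac12)$-approximation oracle. The expected total reward is $0$, so the regret is $T/2$.
\end{proof}

\end{document}
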